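# On the Exact Synchronization Cost of Strongly Convex Optimization over Large Networks with Inexact Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ peers that minimize a sum of smooth strongly convex functions with condition number $\kappa$. The peers can average arbitrary vectors cheaply, subject to adversarial errors whose energy is at most $\theta^2\le 1/4$ times the transmitted energy. They can also call expensive error-free synchronizations. We give a method, based on local proximal steps, whose contraction factor per synchronization tends to
$$\rho=\exp\Big(-\operatorname{arcsinh}\frac{\sqrt\kappa}{\theta(\kappa-1)}\Big)$$
as the number of cheap rounds between synchronizations grows. For every $N\ge2$, no uncoded (linear-span) method has a better factor, however many cheap rounds it uses. The factor is also optimal among all randomized methods that take a number of steps polynomial in the dimension, provided that $\theta=\sqrt{k(N-k)}/N$ for an integer $k$, or in the limit $N\to\infty$. Finally, when coding is allowed, synchronization can be dropped altogether if and only if $\theta<\sqrt{N-1}/N$.

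**Index Terms.** Distributed optimization, inexact algorithms, synchronization, lower bounds

## I. Introduction

Distributed optimization methods repeatedly average vectors held by different peers, and real networks do this with errors. The errors are of two kinds: a) those that the sender knows, such as its own quantization error; b) those that it does not know, such as fading, interference and lost messages. Errors of the first kind can be compensated in later messages, which preserves linear convergence [2], [3]. That remedy is not available for the second kind, which also drives the local copies of the decision variable apart.

Ranaweera, Weeraddana, Dharmawansa and Fischione [1] address the second kind by combining cheap inexact gradient exchange with occasional error-free synchronization. Their method converges linearly to a neighborhood of the solution. Their experiments show a trade-off between accuracy and the number of synchronizations, which they do not characterize. Zhang and Mou [4] use a similar architecture over a noisy physical channel. Their schedule spends order $\kappa$ synchronizations per constant-factor reduction of the initial error.

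Other works study adversarial gradient errors, absolute [5] or relative [6], when there is a single decision variable and hence nothing to synchronize. Without a cheap channel, order $\sqrt\kappa\ln(1/\delta)$ error-free rounds are necessary and sufficient for span-based methods to reach accuracy $\delta$ [7], [8]. These results do not say how much error-free communication an inexact network can replace.

In this paper we answer that question, including the leading constant. The peers may transmit any vectors, and the error energy is at most $\theta^2$ times the transmitted energy. We give a method whose rate per synchronization approaches $\rho$ (Proposition 1). We show that $\rho$ is optimal for uncoded methods on any number of peers (Proposition 2). As $N\to\infty$, it is optimal for all methods with polynomially many steps (Proposition 3), so coding gains nothing in that limit. When $\theta\sqrt\kappa$ is large, the optimal count is about $\theta\sqrt\kappa\ln(1/\delta)$, a fraction $2\theta$ of the count without the cheap channel. We also find the exact error level below which coding removes the need to synchronize (Proposition 4).

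Several tools are borrowed. The method starts from Peaceman–Rachford splitting [9] and its known contraction factor [10]. Following an approximate solve by an exact correction is the idea of Solodov and Svaiter [11]. The lower bounds use chain quadratics [13] split among peers [7], and hidden random directions as in [12]. To our knowledge, the rate formula, the method that attains it and the threshold are new.

## II. Problem Formulation

The peers $i=1,\dots,N$, with $N\ge2$, seek the solution $x^\star\in\mathbb R^n$ of
$$\text{minimize}\quad f(x)=\sum_{i=1}^N f_i(x).\tag{1}$$

**AS 1.** Each $f_i$ is $\ell$-strongly convex and $L$-smooth, with $\kappa=L/\ell>1$.

Peer $i$ accesses $f_i$ through an oracle. A call returns either the value and gradient at a chosen point, or the point $\operatorname{prox}_{\gamma f_i}(z)=\arg\min_x\{\gamma f_i(x)+\frac12\|x-z\|^2\}$ for chosen $z$ and $\gamma>0$. Norms are Euclidean, and a bar denotes the average over peers.

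**AS 2.** In an *inexact round*, each peer $j$ submits $v_j\in\mathbb R^n$, and each peer $i$ receives $h_i=\bar v+e_i$, where
$$\sum_i\|e_i\|^2\le\theta^2\sum_j\|v_j\|^2\tag{2}$$
for a known $\theta\in(0,\frac12]$. The errors are otherwise arbitrary and are not revealed.

By the Cauchy–Schwarz inequality, (2) holds in each of the following cases:

- The link from $j$ to $i$ adds an error of norm at most $\theta\|v_j\|$.
- Link errors have norm at most $\epsilon$, as in [1], and a common gain scales the messages to root-mean-square norm $\epsilon/\theta$. Some such power limit is needed, since otherwise amplification removes the errors.
- An arbitrary set of at most $\theta^2N$ messages is lost in each round.

At $\theta=\frac12$ the network may return $h_i=v_i/2$, which carries no information. Larger values of $\theta$ are therefore of no interest.

A *method* runs in slots. In each slot, every peer makes at most one oracle call, one inexact round takes place, and then any peer may call a *synchronization*. In a synchronization the peers may pool everything they know, without error. At the end, peer $i$ outputs $\hat x_i$. Each action of a peer is a measurable function of its own information and of a shared random string. *Epoch* $s$ is the period after exactly $s$ synchronizations.

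A method is *uncoded* if every vector that a peer queries, submits or outputs lies in the linear span of the vectors it has obtained so far. The coefficients may be chosen in any way. This is the usual span restriction [7], [8]. With zero initialization, it covers the iterations of [1], gradient tracking, ADMM and their momentum variants.

Let $m^\star(\delta)$ be the least number of synchronizations with which a method of a given class guarantees $\mathbb E\|\hat x_i-x^\star\|\le\delta\|x^\star\|$. The guarantee must hold for all peers, dimensions, objectives and admissible errors. We will describe $m^\star(\delta)$ through the root $\rho=\rho(\theta)\in(0,1)$ of
$$\frac1\rho-\rho=\frac{2\sqrt\kappa}{\theta(\kappa-1)}.\tag{3}$$
This is the number displayed in the abstract. It is continuous and increasing in $\theta$.

## III. Algorithm Development

### A. Evolution between Synchronizations

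Set
$$\gamma=\frac1{\sqrt{\ell L}},\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad R_i(z)=2\operatorname{prox}_{\gamma f_i}(z)-z.$$
For a stacked vector $z=(z_1,\dots,z_N)$, write $R(z)=(R_i(z_i))_i$ and $(Pz)_i=2\bar z-z_i$. The map $P$ is an isometry with $P^2=I$. Put $z_i^\star=x^\star+\gamma\nabla f_i(x^\star)$, so that $\bar z^\star=x^\star$. It is known [10] (see also Appendix A) that
$$\|PR(z)-z^\star\|\le q\|z-z^\star\|.\tag{4}$$

Applying $P$ requires an average, which an inexact round provides only approximately. The peers therefore work relative to an anchor $y=(y_1,\dots,y_N)$ whose average $\bar y$ is known exactly from the last synchronization. Define
$$\nu=\frac{1-\rho^2}{1-q^2}=\frac{\rho}{2\theta q},\qquad t=\frac{\nu}{1+\nu q^2}.\tag{5}$$
The two expressions for $\nu$ agree by (3), because $1/q-q=4\sqrt\kappa/(\kappa-1)$. Since $\rho\le\rho(\frac12)=q$, we have $1\le\nu\le1/(2\theta)$.

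Starting from $u^{(0)}=0$, the peers iterate
$$v^{(k)}=R(y+u^{(k)})-Py,\qquad u^{(k+1)}=t\,(2h^{(k)}-v^{(k)}),\tag{6}$$
where $h^{(k)}$ is the reply of the network to $v^{(k)}$. Write $w^{(k)}=Pv^{(k)}=PR(y+u^{(k)})-y$. Then
$$u^{(k+1)}=t\,(w^{(k)}+2e^{(k)}),\qquad\|e^{(k)}\|\le\theta\|w^{(k)}\|.\tag{7}$$

The iterates (6) need not converge. However, a suitable average of them is closer to $z^\star-y$ than the starting point is, and one synchronization suffices to compute that average.

### B. Algorithm and Its Convergence Analysis

**Algorithm 1: Anchored splitting with inexact averaging**

*Require:* an integer $K\ge1$, and $\lambda=\nu/(K+\nu q^2)$. Every peer $i$ executes the following steps.

1. Set $y_i\gets\gamma\nabla f_i(0)$. Synchronize to obtain $\bar y$.
2. Set $u_i,U_i,V_i\gets0$.
3. Repeat $K$ times:
   - Set $v_i\gets R_i(y_i+u_i)+y_i-2\bar y$.
   - Set $V_i\gets V_i+v_i$ and $U_i\gets U_i+u_i$.
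   - Submit $v_i$, receive $h_i$, and set $u_i\gets t(2h_i-v_i)$.
4. Synchronize to obtain $\bar V$ and $\bar U$.
5. Set $y_i\gets y_i+\lambda(2\bar V-V_i-q^2U_i)$ and $\bar y\gets\bar y+\lambda(\bar V-q^2\bar U)$.
6. Return to step 2, or stop and output $\bar y$.

The algorithm is deterministic and uncoded. Each synchronization averages at most two vectors, and all peers output the same point.

**Proposition 1.** *Suppose AS 1 and AS 2 hold. After $m\ge1$ synchronizations, Algorithm 1 satisfies*
$$\|\bar y-x^\star\|\le(1+\sqrt\kappa)\,\rho_K^{\,m-1}\|x^\star\|,\qquad\rho_K^2=\frac{K\rho^2+\nu q^2}{K+\nu q^2}.$$
*In particular:*

1. *$\rho_K\to\rho$ as $K\to\infty$.*
2. *With $K=\lceil\nu\rceil$, relative accuracy $\delta\le\frac12$ is reached with $O((1+\theta\sqrt\kappa)\ln(\kappa/\delta))$ synchronizations and $O(\sqrt\kappa\ln(\kappa/\delta))$ inexact rounds.*

Thus there is no error floor, and the total number of rounds keeps the accelerated order. The proof rests on one inequality, proved in Appendix B.

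**Lemma 1.** *If $u=t(w+2e)$ and $\|e\|\le\theta\|w\|$, then for every $\zeta$,*
$$\|\nu(w-q^2u)-\zeta\|^2+\nu q^2\|u-\zeta\|^2\le\rho^2\|\zeta\|^2+\nu\|w-\zeta\|^2.$$

*Proof of Proposition 1.* Consider one pass through steps 2–5. Put $\zeta=z^\star-y$ and $c^{(k)}=\nu(w^{(k)}-q^2u^{(k+1)})$. By (4), $\|w^{(k)}-\zeta\|\le q\|u^{(k)}-\zeta\|$. Hence (7) and Lemma 1 give
$$\|c^{(k)}-\zeta\|^2+\nu q^2\|u^{(k+1)}-\zeta\|^2\le\rho^2\|\zeta\|^2+\nu q^2\|u^{(k)}-\zeta\|^2.$$
Summing over $k$ and using $u^{(0)}=0$,
$$\sum_{k=0}^{K-1}\|c^{(k)}-\zeta\|^2+\nu q^2\|u^{(K)}-\zeta\|^2\le(K\rho^2+\nu q^2)\|\zeta\|^2.\tag{8}$$
The new anchor $y^+$ of step 5 satisfies
$$y^+-y=\lambda\sum_{k=0}^{K-1}(w^{(k)}-q^2u^{(k)})=\frac{\sum_{k=0}^{K-1}c^{(k)}+\nu q^2u^{(K)}}{K+\nu q^2}.$$
Jensen's inequality and (8) now yield $\|y^+-z^\star\|\le\rho_K\|y-z^\star\|$.

After step 1, $\|y_i-z_i^\star\|\le(1+\gamma L)\|x^\star\|=(1+\sqrt\kappa)\|x^\star\|$. Since $\|\bar y-x^\star\|\le\|y-z^\star\|/\sqrt N$, the main bound and part 1 follow.

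For $K=\lceil\nu\rceil\le2\nu$ we have $1-\rho_K^2\ge(1-\rho^2)/2$. So $O(\ln(\kappa/\delta)/(1-\rho^2))$ passes suffice. By (3), $1/(1-\rho^2)\le1+\theta\sqrt\kappa/2$. By (5), $K/(1-\rho^2)\le2/(1-q^2)=O(\sqrt\kappa)$. This proves part 2. ∎

### C. Optimality of the Rate

For $1\le k\le N/2$, let $\theta_k=\sqrt{k(N-k)}/N$.

**Proposition 2.** *For every $N\ge2$, $\theta\in(0,\frac12]$ and $m\ge0$, there are quadratics satisfying AS 1 and an error rule satisfying AS 2 with the following property. Every uncoded method with at most $m$ synchronizations, and any number of slots, has*
$$\min_i\|\hat x_i-x^\star\|\ge\tfrac12\rho(\theta)^{m+1}\|x^\star\|>0.$$

**Proposition 3.** *Let $\theta\ge\theta_k$ and $m\ge0$. There is a constant $C=C(N,\kappa,m)$ with the following property. For every randomized method with at most $m$ synchronizations and $T\ge1$ slots, in dimension $n\ge C\ln(T+1)$, there are objectives satisfying AS 1 and an error rule satisfying AS 2 such that, with probability at least $\frac12$,*
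$$\min_i\|\hat x_i-x^\star\|\ge\tfrac12\rho(\theta_k)^{m+2}\|x^\star\|>0.$$

Propositions 1 and 2 give, for uncoded methods and every $N\ge2$,
$$\lim_{\delta\to0}\frac{m^\star(\delta)}{\ln(1/\delta)}=\left(\operatorname{arcsinh}\frac{\sqrt\kappa}{\theta(\kappa-1)}\right)^{-1}.\tag{9}$$

Now consider all methods whose number of slots is polynomial in $n$. By Propositions 1 and 3, the lower and upper limits of the same ratio lie between the values of the right side of (9) at $\theta_k$ and at $\theta$. So (9) holds for this class whenever $\theta=\theta_k$. The numbers $\theta_k$ become dense in $[0,\frac12]$, so it also holds for every $\theta$ in the limit $N\to\infty$.

The two bounds use different errors. The first slightly tilts the newest direction that each peer learns, and the second disconnects a small group of peers. The required lemmas are proved in Appendices C and D.

**Lemma 2.** *Given $N$, $\theta$ and $m$, there are quadratics satisfying AS 1 and subspaces $\mathcal X_j^s$, $0\le s\le m$, such that:*

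1. *The gradient and proximal maps of $f_j$ send $\mathcal X_j^s$ into itself. Moreover, $\mathcal X_j^s\subset\mathcal X_i^{s+1}$ for all $i,j$ and $s<m$.*
2. *If $v_j\in\mathcal X_j^s$ for all $j$, then $\sum_i\operatorname{dist}(\bar v,\mathcal X_i^s)^2\le\theta^2\sum_j\|v_j\|^2$.*
3. *$\operatorname{dist}(x^\star,\mathcal X_j^m)\ge\frac12\rho^{m+1}\|x^\star\|>0$ for all $j$.*

**Lemma 3.** *Split the peers into a group $\mathcal A$ of size $N-k$ and a group $\mathcal B$ of size $k$. Suppose that in every inexact round each peer receives $1/N$ times the sum of the messages of its own group. Then, for a suitable $C$ and any method as in Proposition 3, there are objectives satisfying AS 1 for which the bound of that proposition holds.*

*Proof of Proposition 2.* In epoch $s$, let $h_i$ be the orthogonal projection of $\bar v$ onto $\mathcal X_i^s$ whenever this satisfies (2), and let $h_i=\bar v$ otherwise. By induction and parts 1 and 2 of Lemma 2, every vector held by peer $i$ in epoch $s$ lies in $\mathcal X_i^s$, and the second case never occurs. Part 3 gives the bound. ∎

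*Proof of Proposition 3.* It suffices to check that the replies in Lemma 3 satisfy (2). For $i\in\mathcal A$,
$$\|e_i\|^2=\frac1{N^2}\Big\|\sum_{j\in\mathcal B}v_j\Big\|^2\le\frac{k}{N^2}\sum_{j\in\mathcal B}\|v_j\|^2.$$
The symmetric bound holds for $i\in\mathcal B$. Summing over $i$ gives $\sum_i\|e_i\|^2\le\theta_k^2\sum_j\|v_j\|^2$. ∎

**Remark 1.** Lower bounds of the same order hold for errors that are not concentrated on a few receivers. The errors in Proposition 2 can be produced link by link, with relative size at most $2\theta$ (Appendix C). If $\theta^2\ge k/N$, Proposition 3 holds with exponent $2m+2$ in place of $m+2$, even when all peers receive the same reply (Appendix D).

### D. When Synchronization Can Be Dropped

**Proposition 4.** *Suppose AS 1 and AS 2 hold.*

1. *If $\theta<\theta_1=\sqrt{N-1}/N$, any peer can broadcast a bit without error, in a number of inexact rounds that depends only on $N$ and $\theta$. Consequently, there is a coded method without synchronizations whose iterates agree at all peers and converge to $x^\star$.*
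2. *If $\theta\ge\theta_1$, no method without synchronizations converges to $x^\star$ on all problems.*

*Proof.* For part 2, use the replies of Lemma 3 with $k=1$. The behavior of the isolated peer does not depend on the other objectives, whereas $x^\star$ does.

For part 1, the peers use only the first coordinate of $\mathbb R^n$. The sender submits $\pm1$ and the others submit $0$. From then on, each peer resubmits the number it last received. By symmetry, assume the sign is $+$, and let $\xi\in\mathbb R^N$ collect the submitted numbers.

Choose $\varphi\in(0,\pi/4)$ with $\sin\varphi\cos\varphi=\theta$. Initially, $\xi$ makes the angle $\psi_0=\arccos(1/\sqrt N)$ with the all-ones vector $\mathbf 1$. Since $\sin\psi_0\cos\psi_0=\theta_1>\theta$, we have $\varphi<\psi_0<\pi/2-\varphi$.

Suppose the current angle is $\psi\le\psi_0$. The next vector is within $\theta\|\xi\|$ of $\bar\xi\mathbf 1$, whose norm is $\|\xi\|\cos\psi>\theta\|\xi\|$. It is therefore nonzero, and its angle with $\mathbf 1$ is at most
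$$G(\psi)=\arcsin(\theta/\cos\psi).$$
The map $G$ is continuous and increasing, fixes $\varphi$, and satisfies $G(\psi)<\psi$ on $(\varphi,\pi/2-\varphi)$. Its iterates from $\psi_0$ thus decrease to $\varphi$.

After finitely many rounds, the angle is below $\pi/2-\psi_0$. Every coordinate axis makes the angle $\psi_0$ with $\mathbf 1$, so all entries of $\xi$ are then positive. Every peer reads the correct sign.

The peers can now run gradient descent with step $1/(NL)$ at a common point. At iteration $r$, each broadcasts its gradient rounded to within $2^{-r}$, as a self-delimiting bit string. This is a contraction with vanishing perturbations, so it converges to $x^\star$. ∎

## IV. Numerical Results

The table evaluates the formulas above for $\kappa=10^4$; no simulation is involved. The last two columns give the asymptotic number of synchronizations per tenfold reduction of the distance to $x^\star$.

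| $\theta$ | $\rho$ | Optimal count, from (9) | Guarantee for Algorithm 1, $K=100$ |
|---|---|---|---|
| 0.5 | 0.980 | 115.1 | 116.3 |
| 0.1 | 0.905 | 23.1 | 24.2 |
| 0.01 | 0.414 | 2.6 | 3.9 |
| 0.001 | 0.050 | 0.8 | 2.8 |

The first row corresponds to a useless cheap channel. Relative errors of ten percent still allow four fifths of the synchronizations to be saved. At that error level, Proposition 4 shows that coding can remove the rest exactly when $N\le98$.

## V. Conclusion

For smooth strongly convex objectives and energy-bounded averaging errors, equation (3) gives the optimal rate per error-free synchronization. This holds for uncoded methods on any number of peers, and for arbitrary methods with polynomially many steps in the large-network limit. One uncoded splitting method approaches this rate in both settings. For a fixed $N$ and $\theta>\theta_1$ different from every $\theta_k$, the best rate of coded methods is bracketed by our bounds but not determined.

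## Appendix

### A. Derivation of (4)

If $x=\operatorname{prox}_{\gamma f_i}(z)$, then $z=x+\gamma\nabla f_i(x)$ and $R_i(z)=x-\gamma\nabla f_i(x)$. Since $\sum_i\nabla f_i(x^\star)=0$, this gives $PR(z^\star)=z^\star$.

For two inputs, let $a$ be the difference of the proximal points, and let $b$ be $\gamma$ times the difference of their gradients. Under AS 1, [13, Theorem 2.1.12] gives
$$2\langle a,b\rangle\ge\frac{2\sqrt\kappa}{1+\kappa}\big(\|a\|^2+\|b\|^2\big).$$
Hence $\|a-b\|\le q\|a+b\|$. So each $R_i$ is $q$-Lipschitz, and (4) follows.

### B. Proof of Lemma 1

Subtract the right side from the left. The terms containing $\zeta$ cancel, because $1-\rho^2=\nu(1-q^2)$. What remains is $\nu$ times
$$(\nu-1)\|w\|^2-2\nu q^2\langle w,u\rangle+q^2(1+\nu q^2)\|u\|^2.$$
Complete the square in $u$ and use $(\nu-1)(1+\nu q^2)-\nu^2q^2=-\rho^2$. The expression becomes
$$q^2(1+\nu q^2)\|u-tw\|^2-\frac{\rho^2\|w\|^2}{1+\nu q^2}=\frac{4\nu^2q^2\|e\|^2-\rho^2\|w\|^2}{1+\nu q^2}.$$
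This is nonpositive, since $\rho=2\theta\nu q$ by (5). ∎

### C. Proof of Lemma 2

We first build the instance on square-summable sequences and then truncate it. Restricting the objectives to finitely many coordinates preserves AS 1. The restricted minimizer differs from the original one by at most $\sqrt\kappa$ times the norm of the discarded tail, as one sees by comparing function values. The restricted minimizers therefore converge to the original one. This fact is also used in Appendix D.

Choose $\varphi\in(0,\pi/4]$ with $\sin\varphi\cos\varphi=\theta$. In $\mathbb R^3$, let $a=(1,0,0)$ and $r_j=(0,\cos\frac{2\pi j}N,\sin\frac{2\pi j}N)$, so that $\sum_jr_j=0$. Define the orthonormal pair
$$p_j=\cos\varphi\;a+\sin\varphi\;r_j,\qquad p_j'=\sin\varphi\;a-\cos\varphi\;r_j.$$
With $\eta=1/(\kappa-1)$, define $\alpha,\beta>0$ by
$$\alpha^2=\frac{\cos^2\varphi+\eta}{1+2\eta},\qquad\beta^2=\frac{\sin^2\varphi+\eta}{1+2\eta},$$
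so that $\alpha^2+\beta^2=1$. For $x=(x^1,x^2,\dots)$ with blocks $x^k\in\mathbb R^3$, and with the constant $x^0=a$, set
$$f_j(x)=\frac\ell2\|x\|^2+\frac{L-\ell}2\sum_{k\ge0}\big(\alpha\langle p_j',x^k\rangle-\beta\langle p_j,x^{k+1}\rangle\big)^2.$$
For fixed $j$, the coefficient vectors of these affine forms are orthogonal and have norm at most one. Hence AS 1 holds. Let
$$\mathcal X_j^s=\{x:\ x^{s+1}\in\mathbb Rp_j,\ \ x^k=0\text{ for }k>s+1\}.$$

*Part 1.* The forms with $k\le s$ have their coefficient vectors in $\mathcal X_j^s$, and those with $k>s$ vanish on $\mathcal X_j^s$. So $\nabla f_j$ maps this subspace into itself. For $z\in\mathcal X_j^s$, minimize the proximal objective over $\mathcal X_j^s$. Its gradient at that minimizer lies in the subspace and is orthogonal to it, hence vanishes. So the proximal point lies in $\mathcal X_j^s$. The inclusions are immediate.

*Part 2.* Write $v_j^{s+1}=c_jp_j$, so that $\|c\|^2\le\sum_j\|v_j\|^2$. Let $D=[p_1\cdots p_N]/\sqrt N$ and $\Gamma=D^{\mathsf T}D$. Block $s+1$ of $\bar v$ is $g=Dc/\sqrt N$. Therefore
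$$\sum_i\operatorname{dist}(\bar v,\mathcal X_i^s)^2=N\,g^{\mathsf T}(I-DD^{\mathsf T})g=c^{\mathsf T}(\Gamma-\Gamma^2)c.$$
The matrix $DD^{\mathsf T}$ has trace one, and $a$ is an eigenvector with eigenvalue $\cos^2\varphi$. Its other eigenvalues thus lie in $[0,\sin^2\varphi]\subset[0,\frac12]$. Since $\Gamma$ has the same nonzero eigenvalues, $\Gamma-\Gamma^2\preceq\theta^2I$, as required.

The angle between $p_i$ and $p_j$ is at most $2\varphi\le\pi/2$. So projecting a single message $v_j$ onto $\mathcal X_i^s$ changes it by at most $\sin(2\varphi)\|v_j\|=2\theta\|v_j\|$, as stated in Remark 1.

*Part 3.* Rotating every block about $a$ by $2\pi/N$ permutes the $f_j$, and hence fixes $x^\star$. So the blocks of $x^\star$ have the form $\xi_ka$. With $A=\alpha\sin\varphi$ and $B=\beta\cos\varphi$, stationarity reads
$$(\eta+A^2+B^2)\,\xi_k=AB\,(\xi_{k-1}+\xi_{k+1}),\qquad k\ge1,\quad\xi_0=1.$$
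The choice of $\alpha$ and $\beta$ gives $\eta+A^2+B^2=2(1+2\eta)\alpha^2\beta^2$. Using $\eta+\eta^2=\kappa/(\kappa-1)^2$ and (3),
$$\frac{\eta+A^2+B^2}{AB}=\frac{2\sqrt{\theta^2+\eta+\eta^2}}{\theta}=\rho+\frac1\rho.$$
Hence $\xi_k=\rho^k$. The part of $x^\star$ beyond block $m+1$ has norm $\rho^{m+1}\|x^\star\|$ and is orthogonal to every $\mathcal X_j^m$. Truncating after sufficiently many blocks preserves parts 1 and 2 and gives part 3. ∎

### D. Proof of Lemma 3

In this proof, $\rho$ stands for $\rho(\theta_k)$. By scaling, we may take $\ell=1$ when tracking the dependence of constants.

*Step 1: a chain with unequal weights.* On square-summable sequences $(x_1,x_2,\dots)$, with $x_0=1$, call $\frac12(x_j-x_{j+1})^2$ *term $j$*, for $j\ge0$. Group $\mathcal A$ owns the even terms and group $\mathcal B$ the odd ones. Give each peer the objective $\frac\ell2\|x\|^2$ plus $\frac{L-\ell}2$ times the sum of its group's terms.

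Put $c_0=\frac{N-k}N\cdot\frac{L-\ell}2$, $c_1=\frac kN\cdot\frac{L-\ell}2$ and $S=\ell+c_0+c_1$. The stationarity equations are linear and invariant under a shift by two. They have a unique square-summable solution for each value of $x_0$. So the minimizer satisfies $x_{j+2}=x_2x_j$, and $|x_2|<1$. The first two equations are
$$Sx_1=c_0+c_1x_2,\qquad Sx_2=(c_1+c_0x_2)\,x_1.$$
Eliminating $x_1$ gives
$$c_0c_1(1-x_2)^2=\big(S^2-(c_0+c_1)^2\big)x_2=\ell L\,x_2.$$
Since $c_0c_1=\theta_k^2(L-\ell)^2/4$, equation (3) yields $x_2=\rho^2$. For even $j$, the tail of the minimizer beyond coordinate $j$ therefore has relative norm $\rho^j$.

Truncate after $d>m+2$ coordinates, with $d$ so large that the truncated minimizer $x^\circ\in\mathbb R^d$ satisfies
$$\Big(\sum_{j>m+1}(x_j^\circ)^2\Big)^{1/2}\ge\tfrac34\rho^{m+2}\|x^\circ\|>0.\tag{10}$$

*Step 2: hiding the terms.* Let $Q=[b_1\cdots b_d]$ be a uniformly random $n\times d$ matrix with orthonormal columns. Put $b_{d+1}=0$ and $a_j=b_j-b_{j+1}$. Fix an even $C^2$ function $g$ with $g=0$ on $[-1,1]$, $0\le g''\le1$, and $g''=1$ outside $[-2,2]$. For a small $\omega>0$, let $\sigma(x)=\omega\sqrt{1+\|x\|^2}$ and
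$$H_0(x)=\tfrac12(1-\langle b_1,x\rangle)^2,\qquad H_j(x)=\sigma(x)^2\,g\!\left(\frac{\langle a_j,x\rangle}{\sigma(x)}\right),\quad1\le j\le d.$$
Evaluating $g$ and its derivatives at $r=\langle a_j,x\rangle/\sigma$, we have
$$\nabla H_j=\sigma g'a_j+\sigma(2g-rg')\nabla\sigma,$$
$$\begin{aligned}\nabla^2H_j={}&g''a_ja_j^{\mathsf T}+(g'-rg'')(a_j\nabla\sigma^{\mathsf T}+\nabla\sigma\,a_j^{\mathsf T})\\&+(2g-2rg'+r^2g'')\nabla\sigma\nabla\sigma^{\mathsf T}+\sigma(2g-rg')\nabla^2\sigma.\end{aligned}$$
Since $g''=1$ outside $[-2,2]$, the quantities $g'-r$, $g'-rg''$ and $2g-2rg'+r^2g''$ are bounded, and $2g-rg'=O(|r|)$. Also $\|\nabla\sigma\|\le\omega$ and $\|\nabla^2\sigma\|\le\omega/\sqrt{1+\|x\|^2}$. So, for an absolute constant $C_0$,
$$\|\nabla^2H_j-g''a_ja_j^{\mathsf T}\|\le C_0\omega,\qquad\|\nabla H_j-\langle a_j,x\rangle a_j\|\le C_0\omega(1+\|x\|).\tag{11}$$

Let $\ell'=\ell+C_0dL\omega$ and $L'=L-C_0dL\omega$, and define
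$$f_i(x)=\frac{\ell'}2\|x\|^2+\frac{L'-\ell'}2\sum_{j\text{ owned by the group of }i}H_j(x).$$
The coefficient vectors of one group's terms are orthogonal and have squared norm at most $2$. By (11), $f_i$ satisfies AS 1 for small $\omega$, and it still does if some of its terms are deleted.

Also by (11), $\nabla f(Qx^\circ)=O(\omega)$. Strong convexity then gives
$$\|x^\star-Qx^\circ\|=O(\omega),\tag{12}$$
with a constant independent of $n$ and $Q$.

*Step 3: one new direction per synchronization.* In epoch $s$, assign the *horizon* $J=s+1$ to the group that owns term $s$, and $J=s$ to the other group. A group never owns the term whose index equals its horizon. Each of its terms therefore involves only $b_1,\dots,b_J$, or only later columns. Call terms of the second type *hidden*.

Fix the random string and a schedule of at most $m$ slots. In the *ideal run* for this schedule, synchronizations occur exactly in the scheduled slots, and every oracle answers as if its currently hidden terms were deleted.

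Inexact rounds carry nothing between the groups, and both horizons of an epoch are at least as large as both horizons of the preceding epoch. By induction, everything a group knows in the ideal run is a function of $b_1,\dots,b_J$, where $J$ is its current horizon.

Let $x$ be a gradient query, a returned proximal point or an output in this run. Given $b_1,\dots,b_J$, each later column is uniform on the unit sphere of a subspace of dimension at least $n-d$. A uniform unit vector in dimension $p$ has inner product above $\tau$ with a fixed unit vector with probability at most $e^{-p\tau^2/2}$ [14, Lemma 2.2]. Hence the condition
$$|\langle b_j,x\rangle|\le\omega\|x\|/2\quad\text{for all }j>J\tag{13}$$
fails with probability at most $2d\,e^{-(n-d)\omega^2/8}$.

There are at most $(T+1)^m$ schedules, with at most $N(T+1)$ such points each. So, for $n\ge C\ln(T+1)$ with $C$ large enough, (13) holds at all these points with probability at least $\frac12$.

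On this event, the hidden terms and their gradients vanish at all these points. The ideal values and gradients are then the true ones. So are the ideal proximal points, since they satisfy the true optimality conditions. By induction over slots, the real run coincides with the ideal run for its own schedule. In particular, the projection of each output onto the span of $b_{m+2},\dots,b_d$ has norm at most
$$\tfrac12\sqrt d\,\omega\,\big(\|x^\star\|+\|\hat x_i-x^\star\|\big).$$
Together with (10) and (12), this gives $\|\hat x_i-x^\star\|\ge\frac12\rho^{m+2}\|x^\star\|>0$, provided $\omega$ is small enough.

The choices of $d$, then $\omega$, then $C$ do not depend on $n$, $T$ or the method. Finally, by Fubini's theorem, some fixed $Q$ gives probability at least $\frac12$ over the random string alone. ∎

For Remark 1, let every peer receive $\frac1N\sum_{j\in\mathcal A}v_j$, which satisfies (2) when $\theta^2\ge k/N$. Use the horizons $2s+1$ for $\mathcal A$ and $2s+2$ for $\mathcal B$. Within an epoch, information flows only toward the group with the larger horizon, so Step 3 applies unchanged. Taking the tail beyond coordinate $2m+2$ in (10) gives the exponent $2m+2$.

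### E. Analysis with a General Peer-to-Peer Setting

Suppose the peers communicate over a connected graph. Let $W$ be a symmetric, doubly stochastic matrix supported on the graph, whose eigenvalues on the complement of $\mathbf 1$ lie in $[0,\chi]$. Suppose each link adds an error $\epsilon_{ij}$ with $\|\epsilon_{ij}\|\le\theta_0\|v_j\|$. Peer $i$ forms
$$h_i=\sum_jW_{ij}(v_j+\epsilon_{ij})-\frac\chi2v_i.$$
The matrix $W-\frac\chi2I$ is within $\chi/2$ of the averaging matrix in operator norm. By Jensen's inequality, the link errors contribute at most $\theta_0\|v\|$. So (2) holds with $\theta=\chi/2+\theta_0$.

Whenever this value lies in $(0,\frac12]$, Proposition 1 applies, with the synchronizations carried out over a spanning tree. Unlike the graph extension in [1], this gives convergence to the exact solution and needs no bound on the gradients. We do not claim that the resulting rate is optimal for a given graph.
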